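# A Privacy Trichotomy for Realizable Bayes-Consistency under Metric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether consistent learning under an unbounded metric loss is possible without memorizing training examples. Tsir Cohen, Hanneke and Kontorovich (2026) showed that a compactly parameterized class is learnable in the realizable setting exactly when it has no infinite unbounded-gap Littlestone tree. Their learner stores some examples verbatim. We show that exposing the sample can be unavoidable, and we determine the possible degrees of $(\varepsilon,\delta_n)$-differential privacy.

Every learnable measurable class has one of three types. Pure privacy is possible if and only if the class is a countable union of sets bounded in the uniform metric. For every other class, under a mild normalization, the achievable sequences are either exactly those with $\log(1/\delta_n)=o(n)$, or exactly those with $n\delta_n\to\infty$. In the last case no learner improves on publishing a slowly growing raw subsample. All three types occur among compactly parameterized real-valued classes, and we identify the instance and label spaces on which each occurs.

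## 1 Introduction

Under a bounded loss, a learner may ignore a region of small probability. Under an unbounded metric loss, such a region can make the risk infinite, so the learner must extrapolate from finitely many examples to all of the unseen tail. Tsir Cohen, Hanneke and Kontorovich (2026), henceforth TCHK, characterized when this can be done. Their predictor is defined from the terminal history of a game, and that history contains raw training examples. This prompts our question: *must a consistent learner expose its sample?*

**Private realizable Bayes-consistency.** Let $\mathcal X$ and $(\mathcal Y,\ell)$ be Polish spaces, and put $\mathcal Z=\mathcal X\times\mathcal Y$. All classes $\mathcal H=\{h_\theta:\theta\in\Theta\}$ below are nonempty and *measurable*: $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. A class is *compactly parameterized* if moreover $\Theta$ is compact and $h_\theta(x)$ is continuous in $\theta$. A distribution $\mu$ on $\mathcal Z$ is *realizable* if $Y=h(X)$ almost surely for some $h\in\mathcal H$.

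A *learner* is a sequence of Markov kernels $A_n$ from $\mathcal Z^n$ to a standard Borel space $\mathcal W$ of descriptions, together with a decoder $(w,x)\mapsto g_w(x)\in\mathcal Y$. Kernels and decoders are universally measurable. Write
$$R_\mu(w)=\mathbb E_\mu\,\ell(g_w(X),Y),\qquad S_n\sim\mu^n,\qquad W_n\sim A_n(S_n).$$
The learner is *consistent* if $R_\mu(W_n)\to0$ in probability for every realizable $\mu$. A class is *learnable* if it has a consistent learner.

The kernel $A_n$ is *$(\varepsilon,\delta)$-private* if
$$A_n(S)(B)\le e^\varepsilon A_n(S')(B)+\delta$$
for all measurable $B$ and all $S,S'\in\mathcal Z^n$ that differ in one entry. Fix any $\varepsilon>0$. A sequence $(\delta_n)$ in $[0,1]$ is *achievable* for $\mathcal H$ if some consistent learner is $(\varepsilon,\delta_n)$-private for every $n$.

**Why unbounded losses make privacy harder.** Private learners usually add noise to what they have learned and let the noise vanish as $n$ grows. With an unbounded loss, one example may carry indispensable information about infinitely many unseen regions. Hiding that example then requires noise that grows along the tail, and the risk can be infinite for every $n$.

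**Main result (informal; see Section 4).** Suppose for simplicity that all hypotheses agree at one point. A learnable class then falls in exactly one row of the following table.

| Type | Structure | Achievable sequences |
|---|---|---|
| I | covered by countably many balls in the uniform metric | all, including $\delta_n=0$ |
| II | neither I nor III | exactly $\log(1/\delta_n)=o(n)$ |
| III | forces memorization | exactly $n\delta_n\to\infty$ |

Forcing memorization means that every learner has a bad distribution, under which its finite-risk outputs distinguish the training sample from a fresh sample with no error.

**Proof architecture.** We first reduce consistency to privately finding one predictor of finite risk. If $\delta_n$ is exponentially small, such a predictor can be guessed without data. Silver's dichotomy shows that this happens only in type I. If some finite-risk outputs cannot be traced perfectly, the output laws of independent runs overlap, and we sample privately from the overlap. Finally, an infinite fingerprinting code gives learnable classes with no such overlap.

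**Contributions.** We prove:

- a **trichotomy** for all learnable measurable classes, with no compactness assumption (Theorem 4.4);
- a **separation**, showing that a class whose large-gap Littlestone trees have depth at most two can force memorization (Theorem 3.2);
- a **characterization of the spaces** on which each type occurs in the setting of TCHK (Theorem 4.5).

**Organization.** Section 2 reviews earlier work, and Section 3 constructs the separating class. Section 4 states the classification. Its lower bounds are proved in Section 5 and its upper bounds in Section 6. Appendix A contains examples and two deferred proofs.

## 2 Related work

**Metric losses and universal learning.** Tsir Cohen and Kontorovich (2022) proved Bayes-consistency for metric losses under a moment condition. TCHK replaced the moment condition by a condition on the class, using the games of Bousquet et al. (2021). A Littlestone tree has instances at its nodes and labels on its edges, and each finite path agrees with some hypothesis. The *gap* at a node is the distance between its two outgoing labels. For compactly parameterized classes, TCHK show that the only obstruction to consistency is an infinite tree whose gaps diverge with depth. These works do not consider privacy.

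**Private consistency and Littlestone dimension.** Bousquet et al. (2022) constructed private universally consistent classifiers, with pure privacy on $[0,1]^d$. Their losses are bounded. In the PAC model, finite Littlestone dimension characterizes private binary classification (Alon et al., 2022). Moran, Shlimovich and Yan (2026) recently showed that this fails with infinitely many labels, already at dimension two. Theirs is the closest separation to ours. Their hard distribution depends on $n$, and their class has bounded loss, so it is of type I. In Theorem 3.2 one distribution is hard for all $n$, and consistency itself fails. Like them, we use labels that name the hypothesis, a device that appears in Daniely and Shalev-Shwartz (2014).

**Tracing and memorization.** Our construction adapts fingerprinting codes (Boneh and Shaw, 1998), which Bun, Ullman and Vadhan (2014) brought to privacy lower bounds. Feldman (2020) and Brown et al. (2021) show that near-optimal accuracy at a given sample size can require memorization. Here finite risk already requires it.

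**Representations and amplification.** Extracting a data-free distribution over predictors from a purely private learner is an idea of Beimel, Nissim and Stemmer (2013). Bun et al. (2023) amplify $\delta$ for finite output spaces, and Kalavasis et al. (2023) relate privacy to total-variation stability. Afzali et al. (2026) obtain privacy on general spaces through projectively consistent couplings. Section 6 follows this stability-to-privacy approach. It needs only a positive overlap, whose size and sample complexity are unknown and depend on $\mu$. Lemma 5.3 is a qualitative relative of the max-information bound of Rogers et al. (2016). The threshold $\log(1/\delta)=o(n)$ also appears in private language generation (Li et al., 2026).

## 3 Absence of an infinite tree is insufficient

**Definition 3.1 (traceable learner).** Let $S_n'\sim\mu^n$ be independent of $(S_n,W_n)$. A learner is *traceable at $\mu$* if for every $n$ there is a Borel set $T_n\subseteq\mathcal Z^n\times\mathcal W$ with
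$$\mathbb P\big(R_\mu(W_n)<\infty,\ (S_n,W_n)\notin T_n\big)=0,\qquad \mathbb P\big((S_n',W_n)\in T_n\big)=0.$$

For such a learner, the mutual information between $S_n$ and $W_n$ is infinite whenever finite risk has positive probability.

**Theorem 3.2.** *Let $\mathcal X$ be uncountable, and let $\mathcal Y$ be uncountable and unbounded. There are a number $\gamma<\infty$ and a compactly parameterized class, all of whose members agree at one point, such that:*

1. *the class is learnable, and has no Littlestone tree of depth three with all gaps greater than $\gamma$;*
2. *every learner is traceable at some realizable distribution.*

**An infinite fingerprinting code.** Fix integers $L_j\ge1$ and put $d_j=j(L_j+1)^4$ for $j\ge1$. Block $j$ of the parameter is a pair $\theta_j=(u_j,\varphi_j)$, where $u_j\in\{0,\dots,L_j\}^{d_j}$ and $\varphi_j$ is a permutation of $\{0,1\}^{d_j}$. Let $\Theta$ be the compact product of these finite sets, with uniform product measure $\pi$.

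A *seed* is a sequence $t\in\prod_j\{0,1\}^{d_j}$. It determines a *hint* $s=s(\theta,t)$ by integer addition:
$$s_j=u_j+\varphi_j(t_j),\qquad s\in\Sigma:=\prod_j\{0,\dots,L_j+1\}^{d_j}.$$
Thus a hint gives every coordinate of $u$ to within one.

Let $D_j=\{i:u_{j,i}\in\{0,L_j\}\}$. A *draw* $(J,I,t)$ consists of a block $J$ with $\mathbb P(J=j)=2^{-j}$, a uniform $I\in D_J$, and an independent uniform seed. If $D_J$ is empty, set $I=0$ and produce a fixed example $z_0$. Otherwise produce
$$X=F\big(J,I,t,(s_k)_{k\ne J}\big),\qquad Y=G(J,I,s,u_{J,I}),\tag{1}$$
where $F$ and $G$ are fixed Borel maps. Let $\mu_\theta$ be the law of the example.

**Lemma 3.3 (tracing lemma).** *Suppose there are sets $\mathcal Y_j^0,\mathcal Y_j^1\subseteq\mathcal Y$ at distance at least $2^j$ such that, in (1), $Y\in\mathcal Y_J^0$ when $u_{J,I}=0$ and $Y\in\mathcal Y_J^1$ when $u_{J,I}=L_J$. Then every learner is traceable at $\mu_\theta$ for $\pi$-almost every $\theta$.*

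The proof is in Appendix A.2.

**Proof of Theorem 3.2.** Take $L_j=2$. By a Borel isomorphism, identify $\mathcal X$ with the set of all triples $(j,i,t)$, $1\le i\le d_j$, together with one extra point $x_0$. Since $\mathcal Y$ contains a Cantor set, there is a continuous injection $\iota:\Sigma\sqcup\Theta\to\mathcal Y$. Let $C$ be its compact image and put $\gamma=\operatorname{diam}C$. For $j\ge0$, choose $y_j$ at distance at least $2^j$ from $C$. Define $h_\theta(x_0)=y_0$ and
$$h_\theta(j,i,t)=\begin{cases}\iota(s(\theta,t))&\text{if }u_{j,i}=0,\\ \iota(\theta)&\text{if }u_{j,i}=1,\\ y_j&\text{if }u_{j,i}=2.\end{cases}$$
This map is Borel and continuous in $\theta$. With $X=(J,I,t)$, $Y=h_\theta(X)$ and $z_0=(x_0,y_0)$, we obtain realizable distributions of the form (1). Lemma 3.3 with $\mathcal Y_j^0=C$ and $\mathcal Y_j^1=\{y_j\}$ gives part 2.

For learnability, let each example propose a predictor, always equal to $y_0$ at $x_0$:

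- A label $\iota(\theta)$ proposes $h_\theta$.
- A label $\iota(s)$ proposes predicting $y_j$ at $(j,i,t)$ when $s_{j,i}\ge2$, and a fixed point of $C$ otherwise.
- Any other label proposes $(j,i,t)\mapsto y_j$.

Fix a realizable distribution. A proposal of the first kind has risk zero. If the first kind has probability zero, then almost every instance other than $x_0$ has $u_{j,i}\in\{0,2\}$. Any hint distinguishes these two values, so proposals of the second kind have risk at most $\gamma$. If both kinds have probability zero, the third proposal has risk zero. In every case the proposal has finite risk with positive probability, and Corollary 6.2 gives learnability.

Finally, a node with gap greater than $\gamma$ must offer some $y_j$ and a label in $C$. Follow the labels in $C$. The first reveals either $\theta$ or a hint $s$. In the latter case, feasibility of $y_j$ at the next node $(j,i,t)$ forces $s_{j,i}\ge2$. This excludes $u_{j,i}=0$, so the second label reveals $\theta$. No third split is possible. ∎

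## 4 Main result: classification of $\mathcal H$

**Definition 4.1 (σ-bounded class).** Put $d_\infty(h,h')=\sup_x\ell(h(x),h'(x))$. The class is *σ-bounded* if the equivalence relation $d_\infty(h,h')<\infty$ has countably many classes on $\mathcal H$. Equivalently, countably many $d_\infty$-balls of finite radius cover $\mathcal H$.

**Definition 4.2 (forcing memorization).** The class *forces memorization* if every learner is traceable at some realizable distribution.

**Definition 4.3 (anchored class).** The class is *anchored* if $\{h(x_0):h\in\mathcal H\}$ is countable for some $x_0$.

Anchoring holds whenever $\mathcal Y$ is countable, and under normalizations such as $h(0)=0$.

**Theorem 4.4 (main classification).** *Let $\mathcal H$ be learnable and let $\varepsilon>0$. Exactly one of the following holds.*

- ***Type I.** $\mathcal H$ is σ-bounded. It has an $(\varepsilon,0)$-private learner whose risk tends to zero almost surely for every realizable distribution.*
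- ***Type II.** $\mathcal H$ is not σ-bounded and does not force memorization. Every sequence with $\log(1/\delta_n)=o(n)$ is achievable. Every achievable sequence satisfies $\limsup_n n^{-1}\log(1/\delta_n)\le\varepsilon$.*
- ***Type III.** $\mathcal H$ forces memorization. Every sequence with $n\delta_n\to\infty$ is achievable. Every achievable sequence satisfies $\liminf_n n\delta_n\ge1$.*

*If $\mathcal H$ is anchored, the sufficient conditions in types II and III are also necessary.*

**Proof.** The lower bounds are Theorems 5.2 and 5.4, and the upper bounds are Theorem 6.4. A σ-bounded class achieves $\delta_n=0$, so by Theorem 5.4 it does not force memorization. The types are therefore disjoint. ∎

For example, any class that achieves $\delta_n=0.99/n$ also achieves $\delta_n=\exp(-n^{0.99})$.

**Theorem 4.5 (where the types occur).** *Among learnable compactly parameterized classes on given spaces $\mathcal X$ and $\mathcal Y$:*

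1. *type II occurs if and only if $\mathcal Y$ is unbounded and uncountable and $\mathcal X$ is infinite;*
2. *type III occurs if and only if $\mathcal Y$ is unbounded and uncountable and $\mathcal X$ is uncountable.*

*Without compact parameterization, type III already occurs for integer labels with absolute loss.*

The proof is in Appendix A.3. The last assertion shows that type III does not depend on hiding information in the digits of a real label.

## 5 Lower bounds: small $\delta_n$ restricts the class

For an anchored class, let $\mathcal Z_0=\{(x_0,h(x_0)):h\in\mathcal H\}$. For any other class, let $\mathcal Z_0$ be an arbitrary singleton in $\mathcal Z$.

In the anchored case we use *dilution*. Suppose $h$ realizes $\mu$, and put $z=(x_0,h(x_0))$. For $p\in(0,1]$, let $\mu_p$ draw from $\mu$ with probability $p$ and return $z$ otherwise. Then $\mu_p$ is realizable and $R_{\mu_p}\ge pR_\mu$. Hence a consistent learner trained on $\mu_p$ has finite $\mu$-risk with probability tending to one.

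### 5.1 Guessing without data

We use two classical results (see Kechris, 1995).

- *Silver's theorem.* A coanalytic equivalence relation on a Polish space either has countably many classes or admits a Cantor set of pairwise inequivalent points.
- *The Jankov–von Neumann theorem.* A Borel subset of a product of two Polish spaces has a universally measurable selector over its projection.

**Lemma 5.1.** *Suppose $\mathcal H$ is not σ-bounded. For every probability measure $P$ on a description space, there is a realizable $\mu$ with $P\{w:R_\mu(w)<\infty\}=0$.*

**Proof.** The relation $d_\infty(h_\theta,h_{\theta'})<\infty$ is a countable union of coanalytic sets, hence coanalytic. Silver's theorem gives a Cantor set of inequivalent parameters. Let $\nu$ be an atomless probability measure on it.

For distinct $\theta,\theta'$ in this set and $k\ge1$, select universally measurably a point $x_k(\theta,\theta')$ at which the two hypotheses are at distance at least $2^k$. Make the selection symmetric by using the lexicographically ordered pair. Define $\mu^\theta$ by drawing $\theta'\sim\nu$, drawing $k$ with probability $2^{-k}$, and labeling $x_k(\theta,\theta')$ by $h_\theta$.

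Fix $w$ and put
$$r(\theta,\theta')=\sum_k2^{-k}\,\ell\big(g_w(x_k(\theta,\theta')),\,h_\theta(x_k(\theta,\theta'))\big).$$
Then $R_{\mu^\theta}(w)=\int r(\theta,\theta')\,d\nu(\theta')$. The triangle inequality gives
$$r(\theta,\theta')+r(\theta',\theta)=\infty\qquad(\theta\ne\theta').$$
Let $V=\{\theta:R_{\mu^\theta}(w)<\infty\}$. Both summands are finite almost everywhere on $V\times V$, so $\nu(V)=0$. This holds for every $w$. By Fubini's theorem, $\mu^\theta$ has the required property for $\nu$-almost every $\theta$. ∎

**Theorem 5.2.** *If $\mathcal H$ is not σ-bounded and $(\delta_n)$ is achievable, then $\limsup_n n^{-1}\log(1/\delta_n)\le\varepsilon$. If $\mathcal H$ is also anchored, then $\log(1/\delta_n)=o(n)$.*

**Proof.** Let $A$ be a consistent $(\varepsilon,\delta_n)$-private learner. Apply Lemma 5.1 to a mixture, with positive weights, of the countably many laws $A_n(z,\dots,z)$ for $n\ge1$ and $z\in\mathcal Z_0$. We obtain a realizable $\mu$ such that all these laws vanish on $B=\{w:R_\mu(w)<\infty\}$.

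If $S$ differs from $(z,\dots,z)$ in at most $k$ entries, iterating the privacy inequality gives
$$A_n(S)(B)\le ne^{\varepsilon k}\delta_n.$$
Consistency on $\mu$, with $k=n$, proves the first claim.

In the anchored case, train on $\mu_p$. With probability tending to one, at most $2pn$ entries differ from $z$. Hence $1-o(1)\le ne^{2\varepsilon pn}\delta_n$, and the upper limit is at most $2\varepsilon p$. Let $p\downarrow0$. ∎

### 5.2 Perfect tracing

**Lemma 5.3.** *If $A_n$ is $(\varepsilon,\delta)$-private and $T$ is Borel with $\mathbb P((S_n',W_n)\in T)=0$, then $\mathbb P((S_n,W_n)\in T)\le n\delta$.*

**Proof.** Write $S_n=(Z_1,\dots,Z_n)$. Put $T^n=T$, and define downward
$$T^{i-1}=\big\{(z_{<i},w):\ \mu\{z:(z_{<i},z,w)\in T^i\}>0\big\}.$$
By Fubini's theorem, $T^0$ consists of those $w$ whose section of $T$ has positive $\mu^n$-measure. Thus $\mathbb P(W_n\in T^0)=0$. Let
$$N_i=\{(z_{\le i},w)\in T^i:\ (z_{<i},w)\notin T^{i-1}\}.$$

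Let $W^{(i)}$ be the output after $Z_i$ is replaced by a fixed example. Then $Z_i$ is independent of $(Z_{<i},W^{(i)})$, and every section of $N_i$ in the variable $z_i$ is $\mu$-null. Therefore $\mathbb P((Z_{\le i},W^{(i)})\in N_i)=0$. Privacy, applied conditionally on $S_n$, gives $\mathbb P((Z_{\le i},W_n)\in N_i)\le\delta$.

If $(S_n,W_n)\in T$ and $W_n\notin T^0$, one of these $n$ events occurs. A union bound finishes the proof. ∎

**Theorem 5.4.** *If $\mathcal H$ forces memorization and $(\delta_n)$ is achievable, then $\liminf_n n\delta_n\ge1$. If $\mathcal H$ is also anchored, then $n\delta_n\to\infty$. Both claims remain true when $\varepsilon$ is replaced by arbitrary finite $\varepsilon_n$.*

**Proof.** The private consistent learner $A$ is traceable at some realizable $\mu$. Lemma 5.3 gives $\mathbb P(R_\mu(W_n)<\infty)\le n\delta_n$, and the left side tends to one.

Now let $\mathcal H$ be anchored. For $z\in\mathcal Z_0$ and an integer $q\ge1$, let $A^{z,q}$ replace each example by $z$, independently with probability $1-1/q$, and then run $A$. Conditioning on the replacements shows that $A_n^{z,q}$ is $(\varepsilon,\delta_n/q)$-private.

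A mixture of these countably many learners, with positive weights, is traceable at some realizable $\mu$. Both conditions in Definition 3.1 say that an event is null, so every component is traceable at $\mu$. Choose $z$ to agree with a hypothesis realizing $\mu$. By dilution, $A^{z,q}$ has finite $\mu$-risk with probability tending to one. Lemma 5.3 gives $\liminf_n n\delta_n\ge q$ for every $q$. ∎

## 6 Upper bounds: finite risk implies private consistency

**Proof roadmap.** Section 6.1 privately turns a list containing a finite-risk predictor into a consistent predictor. Section 6.2 privately samples from the common part of many output laws. Sections 6.3 and 6.4 combine the two.

### 6.1 Selecting and correcting a finite-risk predictor

We use the exponential mechanism (McSherry and Talwar, 2007). Given $N$ scores, each changing by at most $\Delta$ when one example changes, it is $(\varepsilon,0)$-private. With probability at least $1-\beta$, it selects a score within $(2\Delta/\varepsilon)\log(N/\beta)$ of the minimum.

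**Lemma 6.1.** *There is a procedure that takes a list $w_1,w_2,\dots$ of at most $m$ descriptions and a sample of size $m$, and returns a predictor. For every fixed list it is $(\varepsilon,0)$-private in the sample.*

*Let $\mu$ be realizable. For each $m$, run the procedure on an i.i.d. sample from $\mu$ and an independent random list. Suppose that:*

- *(L1) for each $j$, the law of $w_j$ is bounded above by a finite measure $\Lambda_j$ that does not depend on $m$;*
- *(L2) $\lim_{B\to\infty}\limsup_{m\to\infty}\mathbb P\big(\min_j\,(j+R_\mu(w_j))>B\big)=0$.*

*Then the risk of the output tends to zero in probability. If the lists are initial segments of one fixed sequence, it tends to zero almost surely.*

**Proof.** Write $R=R_\mu$.

*Step 1: bounded corrections.* Fix a countable dense subset of $\mathcal Y$ and a countable algebra generating the Borel sets of $\mathcal X$. Enumerate the associated simple functions as $\psi_1,\psi_2,\dots$. They approximate every Borel map in measure, under every marginal.

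For integers $a,r\ge1$, let $w[a,r]$ predict $\psi_a(x)$ when $\ell(\psi_a(x),g_w(x))\le r$, and $g_w(x)$ otherwise. Its loss differs from that of $w$ by at most $r$. We claim that
$$R(w)<\infty\quad\Longrightarrow\quad e_k(w):=\min_{a,r\le k}R(w[a,r])\downarrow0.\tag{2}$$
Put $\xi=\ell(g_w(X),Y)$. Given $r$ and $\eta\in(0,1)$, choose $a$ with $\mathbb P(\ell(\psi_a(X),Y)>\eta)\le\eta/r$. Outside this event, the corrected loss is at most $\eta+\xi\mathbf 1\{\xi>r-1\}$. On it, the corrected loss is at most $2r+\xi\mathbf 1\{\xi>r-1\}$. Hence
$$R(w[a,r])\le3\eta+\mathbb E\big[\xi\mathbf 1\{\xi>r-1\}\big],$$
which proves (2).

*Step 2: the procedure.* Put $k=\lfloor m^{1/4}\rfloor$, and let $R^k$ denote risk with the loss truncated at $k$. Run the exponential mechanism twice, each time with parameter $\varepsilon/2$.

1. Choose $\hat\jmath$, scoring $j$ by $j$ plus the empirical truncated risk of $w_j$.
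2. Choose $a,r\le k$, scoring them by the empirical risk of $w_{\hat\jmath}[a,r]$ minus that of $w_{\hat\jmath}$.

Return $\hat w=w_{\hat\jmath}[a,r]$. Both scores have sensitivity at most $2k/m$.

Apply Hoeffding's inequality to all of the at most $m(1+k^2)$ possible scores. For a deterministic $\alpha_m\to0$, with probability at least $1-m^{-2}$,
$$\hat\jmath+R^k(w_{\hat\jmath})\le\min_j\,(j+R(w_j))+\alpha_m,\qquad R(\hat w)\le e_k(w_{\hat\jmath})+\alpha_m.\tag{3}$$
The second inequality is trivial if $R(w_{\hat\jmath})=\infty$, since then $e_k(w_{\hat\jmath})=\infty$.

*Step 3: convergence.* Fix $B$ and $\eta\in(0,1)$. By monotone convergence and (2), the sets
$$V_k=\{w:\ R^k(w)\le B+1,\ e_k(w)>\eta\}$$
decrease to the empty set. Suppose that (3) holds, that its minimum is at most $B$, and that $\alpha_m\le\eta$. Then $R(\hat w)\le2\eta$ unless $w_j\in V_k$ for some $j\le B+1$. By (L1), that event has probability at most $\sum_{j\le B+1}\Lambda_j(V_k)\to0$. Now (L2) gives convergence in probability.

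For a fixed sequence, the minimum is eventually bounded, and the exceptional event is eventually empty. The Borel–Cantelli lemma applied to (3) gives almost sure convergence. ∎

**Corollary 6.2.** *Suppose a measurable map from single examples to descriptions has finite risk with positive probability under every realizable distribution. Then the class is learnable.*

**Proof.** Apply the map to half of the sample. The resulting i.i.d. list satisfies (L1) and (L2). Use the other half in Lemma 6.1. ∎

### 6.2 Sampling from an overlap

Let $P_1,\dots,P_N$ be sub-probability measures on $\mathcal W$. Choose a finite dominating measure $\nu$, and sort their densities pointwise as $p_{(1)}\ge\dots\ge p_{(N)}$. For $\delta\in(0,1]$, define
$$M(dw)=\frac1{2N}\sum_{j=1}^N\kappa_j\,p_{(j)}(w)\,\nu(dw),\qquad \kappa_j=\min\{1,\delta e^{\varepsilon(j-1)}\}.\tag{4}$$
By homogeneity, $M$ does not depend on $\nu$. It depends measurably on the $P_i$, because densities on a standard Borel space can be chosen jointly measurably. Also $M\le\frac1{2N}\sum_iP_i$, so its mass $|M|$ is at most $1/2$.

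The *overlap sampler* draws from $M$ and puts the remaining probability on a fixed default description.

**Lemma 6.3.** *The overlap sampler is $(\varepsilon,\delta)$-private with respect to replacing one $P_i$.*

**Proof.** Use one dominating measure for both inputs. Sorting gives $p_{(j+1)}\le p'_{(j)}$. Moreover $\kappa_{j+1}\le e^\varepsilon\kappa_j$ and $\int p_{(1)}\,d\nu\le N$. Hence
$$M(B)\le e^\varepsilon M'(B)+\delta/2$$
for every $B$. By symmetry, and since $|M|\le\frac12\le1-|M'|$,
$$|M'|-|M|\le(e^\varepsilon-1)(1-|M'|)+\delta/2.$$
Thus $1-|M|\le e^\varepsilon(1-|M'|)+\delta/2$. Add this bound to the first when $B$ contains the default description. ∎

### 6.3 A private learning rule

Let $A$ be a learner that is not traceable at any realizable distribution, and suppose $\log(1/\delta_n)=o(n)$.

**Input.** From $n$ examples take two disjoint halves of size $m=\lfloor n/2\rfloor$. Put
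$$\delta=\min\{\delta_{2m},\delta_{2m+1}\},\quad \tau=1+\lceil\varepsilon^{-1}\log(1/\delta)\rceil,\quad b=\lfloor(m/\tau)^{1/3}\rfloor,\quad N=b\tau.$$
Then $b\to\infty$ and $b^2N\le m$. For the finitely many $n$ at which $m$, $\delta$ or $b$ is zero, return a fixed predictor.

**Step 1: form output laws.** From the first half, form $b$ disjoint groups, each consisting of $N$ batches of $b$ examples. Assign to a batch $S$ the sub-probability measure
$$\sum_{k\le b}2^{-k}A_k(S_{\le k}),$$
where $S_{\le k}$ denotes its first $k$ examples.

**Step 2: form a list.** Run the overlap sampler independently on each group, obtaining $w_1,\dots,w_b$.

**Output predictor.** Apply Lemma 6.1 to this list and the second half.

### 6.4 Private realizable consistency

**Theorem 6.4.**

1. *A σ-bounded class has an $(\varepsilon,0)$-private learner that is consistent almost surely.*
2. *If $\mathcal H$ does not force memorization, every sequence with $\log(1/\delta_n)=o(n)$ is achievable.*
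3. *If $\mathcal H$ is learnable, every sequence with $n\delta_n\to\infty$ is achievable.*

**Proof.** For part 1, fix a sequence of hypotheses meeting every equivalence class in Definition 4.1. Under any realizable distribution, one of them has bounded loss. Apply Lemma 6.1.

For part 3, run a consistent learner on a uniformly random subsample of size $\min\{n,\lfloor n\delta_n\rfloor\}$. This size tends to infinity. Each example is used with probability at most $\delta_n$, so the rule is $(0,\delta_n)$-private.

For part 2, use the rule of Section 6.3. An example in the first half affects one input measure of one overlap sampler. An example in the second half affects only the final selection. Lemmas 6.3 and 6.1 therefore give $(\varepsilon,\delta_n)$-privacy.

Fix a realizable $\mu$, and let $\lambda_k$ be the law of the output $W_k$ of $A$. The list entries are i.i.d. Their law is bounded by $\sum_k2^{-k}\lambda_k$ plus the point mass at the default description. This proves (L1).

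Since $A$ is not traceable at $\mu$, there is a $k$ for which the law of $(S_k,W_k)$, restricted to finite risk, is not singular with respect to $\mu^k\otimes\lambda_k$. The Lebesgue decomposition gives a Borel set $E$ of product measure $\beta>0$, and constants $c>0$ and $B<\infty$, such that $R_\mu(w)\le B$ on $E$ and
$$A_k(S)(dw)\ge c\,\mathbf 1_E(S,w)\,\lambda_k(dw)\qquad\text{for }\mu^k\text{-almost every }S.$$

Take $b\ge k$. Within one group, let $v(w)$ count the batches $S$ with $(S_{\le k},w)\in E$. Choose $\nu$ in (4) to dominate $\lambda_k$ as well. Then $p_{(j)}\ge c2^{-k}\,d\lambda_k/d\nu$ for $j\le v(w)$, while $\kappa_j=1$ for $j\ge\tau$. Consequently
$$\mathbb E\,M\{R_\mu\le B\}\ \ge\ \frac{c2^{-k}}{2N}\,\mathbb E\!\int(v(w)-\tau)_+\,\lambda_k(dw)\ \ge\ c2^{-k-1}\Big(\beta-\frac1b\Big).$$
For large $n$, each list entry thus has risk at most $B$ with probability bounded away from zero. The entries are independent and $b\to\infty$, so (L2) holds. Lemma 6.1 gives consistency. ∎

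## A Supplementary material

### A.1 Examples

We use the following observation several times. If $S_n$ or $W_n$ takes only countably many values under $\mu$, their joint law is absolutely continuous with respect to the product of their marginals. If finite risk also has positive probability, the learner is not traceable at $\mu$.

**Example 1: Lipschitz functions on $[0,1]$ (type I).** Any two $1$-Lipschitz real functions on $[0,1]$ are at finite uniform distance. This class, which TCHK also discuss, is therefore learnable with pure privacy.

**Example 2: lines through the origin (type II).** Let $h_\theta(x)=\theta x$ for $x\in\mathbb R$ and $\theta\in[0,1]$. The class is anchored, and distinct hypotheses are at infinite distance. Consider the rule that returns the slope $Y_1/X_1$, or zero if $X_1=0$. Under a realizable distribution it takes at most two values, and it has risk zero with positive probability. So the class is learnable and does not force memorization. Private consistency is possible exactly when $\log(1/\delta_n)=o(n)$.

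**Example 3: the role of anchoring.** Restrict Example 2 to $x\ge1$. The class remains of type II, but every example now reveals $\theta$. The stability-based histogram of Bun, Nissim and Stemmer (2016) releases $\theta$, with probability tending to one, using $\delta_n=e^{-\varepsilon n/4}$. Thus the last sentence of Theorem 4.4 does not extend to all classes.

### A.2 Proof of Lemma 3.3

Fix a learner and $n$. Draw $\theta\sim\pi$. Let $\zeta$ be a tuple of $n$ independent draws, $S$ the resulting sample, and $W\sim A_n(S)$. Let $(\zeta',S')$ be a fresh copy of $(\zeta,S)$, conditionally independent of $(\zeta,W)$ given $\theta$.

It suffices to show that the law of $(\theta,S,W)$, restricted to $\{R_{\mu_\theta}(W)<\infty\}$, is singular with respect to the law of $(\theta,S',W)$. The $\theta$-sections of a separating Borel set then serve as $T_n$ for almost every $\theta$, and we intersect over $n$.

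Suppose otherwise. By the Lebesgue decomposition there are $K<\infty$ and an event $E$ of positive probability, determined by $(\theta,S,W)$, on which the risk is finite, such that
$$\mathbb E[\mathbf 1_E\,\Phi(\theta,S,W)]\le K\,\mathbb E\,\Phi(\theta,S',W)\qquad\text{for all }\Phi\ge0.$$
The conditional law of the draws given $\theta$ and their sample is the same for both copies, and is unchanged by conditioning on $W$. Averaging over this law gives
$$\mathbb E[\mathbf 1_E\,\Phi(\theta,\zeta,W)]\le K\,\mathbb E\,\Phi(\theta,\zeta',W)\qquad\text{for all }\Phi\ge0.\tag{5}$$

**Step 1: finite risk allows decoding.** For $i\le d_j$, set $b_{j,i}=1$ if, with probability greater than $1/2$ over a uniform seed $t$, the prediction of $g_W$ at
$$F\big(j,i,t,(s_k(\theta,t))_{k\ne j}\big)$$
is at distance less than $2^{j-1}$ from $\mathcal Y_j^1$. Otherwise set $b_{j,i}=0$. This bit depends only on $W$ and $\theta_{-j}=(\theta_k)_{k\ne j}$.

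Call $i\in D_j$ *wrong* if $(u_{j,i},b_{j,i})$ equals $(0,1)$ or $(L_j,0)$. Let $\eta_j$ be the fraction of $D_j$ that is wrong, with $\eta_j=0$ if $D_j$ is empty. At a wrong coordinate, the loss is at least $2^{j-1}$ with probability at least $1/2$ over the seed. Therefore $R_{\mu_\theta}(W)\ge\frac14\sum_j\eta_j$, and so
$$\eta_j\to0\quad\text{on }E.\tag{6}$$

**Step 2: the output is nearly uncorrelated with the noise.** Fix $j$, and abbreviate $L=L_j$, $d=d_j$, $u_i=u_{j,i}$ and $b_i=b_{j,i}$. Let $\Omega_j$ be the event that no draw in $\zeta$ has $J=j$. For $c\in\{0,1\}$, let $U_i^c$ be the event that all $n$ noise vectors $\varphi_j(t_j^1),\dots,\varphi_j(t_j^n)$ have $i$-th bit $c$. Define
$$m_a=\mathbb E\Big[\mathbf 1_{E\cap\Omega_j}\sum_i b_i\mathbf 1\{u_i=a\}\Big],\qquad m_a^c=\mathbb E\Big[\mathbf 1_{E\cap\Omega_j}\sum_i b_i\mathbf 1\{u_i=a\}\mathbf 1_{U_i^c}\Big].$$

Given $(\theta,W)$, the noise vectors of the fresh draws are independent and uniform, because $\varphi_j$ is a permutation. The corresponding events $U_i^c$ are thus independent over $i$, each of probability $2^{-n}$. Apply (5) to
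$$\Phi=\Big|\sum_i b_i\mathbf 1\{u_i=a\}\big(\mathbf 1_{U_i^c}-2^{-n}\big)\Big|.$$
A second-moment bound gives
$$|m_a^c-2^{-n}m_a|\le K\sqrt d.\tag{7}$$

**Step 3: unanimous hints are ambiguous.** Work on $\Omega_j$, and condition on $\theta_{-j}$, on $\zeta$, on the block-$j$ hints $s_j^1,\dots,s_j^n$, and on $W$. We claim that the vector $(u_i)_{i\le d}$ is uniform on
$$\{v\in\{0,\dots,L\}^d:\ s_j^k-v\in\{0,1\}^d\text{ for all }k\le n\}.\tag{8}$$

On $\Omega_j$, the likelihood of $\zeta$ does not involve $\theta_j$. By (1), the sample is determined by $\theta_{-j}$, $\zeta$ and the block-$j$ hints, so $W$ adds no information. Finally, the probability that a uniform permutation sends each $t_j^k$ to $s_j^k-v$ is the same for every $v$ in (8), since the pattern of equalities among these images does not depend on $v$. This proves the claim.

The set (8) is a product, so the $u_i$ are conditionally independent. The $b_i$ are fixed by the conditioning.

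Let $0\le a<L$. If all $n$ hints equal $a+1$ at coordinate $i$, then $u_i$ is uniform on $\{a,a+1\}$. The two possibilities are the events $\{u_i=a\}\cap U_i^1$ and $\{u_i=a+1\}\cap U_i^0$. If the hints do not all equal $a+1$, neither event occurs. Hence the variables
$$b_i\big(\mathbf 1\{u_i=a\}\mathbf 1_{U_i^1}-\mathbf 1\{u_i=a+1\}\mathbf 1_{U_i^0}\big)$$
are conditionally independent, centered and bounded by one. Taking the absolute value of their sum and dropping $\mathbf 1_E$, we obtain
$$|m_a^1-m_{a+1}^0|\le\sqrt d.\tag{9}$$

**Step 4: contradiction.** By (7) and (9), $|m_{a+1}-m_a|\le2^n(2K+1)\sqrt d$. Summing over $a$ and using $d=j(L+1)^4$ gives
$$\frac{L+1}{d}\,|m_L-m_0|\le\frac{2^n(2K+1)}{\sqrt j}\longrightarrow0\qquad(j\to\infty).\tag{10}$$

Let $N_a=|\{i:u_i=a\}|$. The variable $(L+1)N_a/d$ has mean one and variance at most $1/j$. By the definition of $\eta_j$,
$$\sum_i b_i\mathbf 1\{u_i=0\}\le\eta_j(N_0+N_L),\qquad \Big|N_L-\sum_i b_i\mathbf 1\{u_i=L\}\Big|\le\eta_j(N_0+N_L).$$
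By (6) and bounded convergence, $\mathbb E[\mathbf 1_E\eta_j^2]\to0$. Also $\mathbb P(\Omega_j)\ge1-n2^{-j}\to1$. The Cauchy–Schwarz inequality now yields
$$\frac{L+1}{d}\,m_0\to0,\qquad \frac{L+1}{d}\,m_L\to\mathbb P(E)>0.$$
This contradicts (10). ∎

### A.3 Proof of Theorem 4.5

**Necessity.** Let $\mathcal H$ be learnable and compactly parameterized. If $\mathcal Y$ is bounded or $\mathcal X$ is finite, all hypotheses are at finite distance, so $\mathcal H$ has type I. If $\mathcal X$ is countable, every realizable distribution has countable support. By the observation in Appendix A.1, a consistent learner is then nowhere traceable, which excludes type III.

Now suppose $\mathcal Y$ is countable. The space of continuous maps $\Theta\to\mathcal Y$ is separable in the uniform metric. So there is a countable $\mathcal X_0\subseteq\mathcal X$ whose maps $\theta\mapsto h_\theta(x)$ are dense among those of all $x\in\mathcal X$. Restriction to $\mathcal X_0$ therefore preserves $d_\infty$.

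There are only countably many finite samples from $\mathcal X_0\times\mathcal Y$. Mix the output laws of a consistent learner on all of them, with positive weights. This mixture has finite risk with positive probability under every realizable distribution on $\mathcal X_0\times\mathcal Y$. By Lemma 5.1, the restricted class is σ-bounded. Hence so is $\mathcal H$.

**Sufficiency.** Theorem 3.2 supplies type III. For type II, choose distinct points $x_1,x_2,\dots$ in $\mathcal X$ and a continuous injection $\iota:\{0,1\}^{\mathbb N}\to\mathcal Y$. For $j\ge0$, choose $y_j$ at distance at least $2^j$ from its image. Set $h_\theta(x_j)=\iota(\theta)$ if $\theta_j=0$, and $h_\theta(x_j)=y_j$ otherwise. Set $h_\theta=y_0$ at all remaining points.

Parameters that differ infinitely often give hypotheses at infinite distance, so the class is not σ-bounded. Consider the rule that returns $\theta$ when the first label is $\iota(\theta)$, and the all-ones parameter otherwise. Under a realizable distribution it takes at most two values and has risk zero with positive probability. By Corollary 6.2 and Appendix A.1, the class is learnable and does not force memorization.

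**Integer labels.** Use the code of Section 3 with $L_j=2^j$. The instances are a point $x_0$ and all triples $(j,i,v)$ with $i\le d_j$ and $v\in\Sigma$. Define the Borel class $h_\theta(x_0)=0$ and
$$h_\theta(j,i,v)=\min\Big\{2^j,\ u_{j,i}+\sup_{k\ne j,\ i'\le d_k}\big(|v_{k,i'}-u_{k,i'}|-1\big)_+\Big\}.$$
If $u$ and $u'$ differ by at most $r$ in every coordinate, their hypotheses are within uniform distance $2r$.

A label below $2^j$ at $(j,i,v)$ shows that $v$ is at bounded distance from $u$, since block $j$ is finite. Such an example proposes the hypothesis obtained by clipping $v$ to the allowed ranges, and this hypothesis has bounded loss. Every other example proposes $(j,i,v)\mapsto2^j$, with value $0$ at $x_0$. This proposal has risk zero if examples of the first kind have probability zero. Corollary 6.2 gives learnability.

Finally, in (1) take $X=(J,I,v)$, where $v$ is the hint with block $J$ replaced by zeros, and take $z_0=(x_0,0)$. The supremum vanishes, so the label is $u_{J,I}\in\{0,2^J\}$. Lemma 3.3 shows that the class forces memorization. ∎

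### A.4 Open questions

Our criterion separating types II and III is probabilistic, and we do not know a combinatorial one. The upper bounds for these two types give convergence in probability, and we have not determined their thresholds for almost sure convergence. For classes that are not anchored, the optimal constants in $\delta_n=e^{-cn}$ and $\delta_n=c/n$ also remain open.
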